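# A Short Proof, With a Correction, of the Expansions Behind the Ruppert–Sheather–Wand Bandwidth Selector

Claude

*Autonomous unpublished manuscript*

The plug-in bandwidth selector of Ruppert, Sheather, and Wand rests on expansions for the conditional bias and variance of local polynomial estimates of regression functionals. We give a short, self-contained proof of these expansions for a smooth regression function, a smooth positive design density on an interval, a continuous variance function, and a bounded, symmetric, compactly supported kernel. The main tools are polynomial reproduction and Bernstein's inequality. All the original derivative orders are covered under the original bandwidth conditions, apart from a logarithmic factor when no derivative is estimated. The bias formula is confirmed, up to a root-$n$ design term. The published variance formula is false in general, and we prove the correct one, which includes a boundary term. The same argument treats the residual variance estimator and, for nonrandom pilot bandwidths, gives the limit law of the plug-in bandwidth about the asymptotically optimal one.

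KEY WORDS: Boundary effects; Local polynomial fitting; Plug-in rule; Quadratic functional; Variance estimation.

## 1. INTRODUCTION

Local polynomial fitting is among the most widely used methods of nonparametric regression, and the direct plug-in rule of Ruppert, Sheather, and Wand (1995; henceforth RSW) is a standard way to choose its bandwidth. Like the density estimation rule of Sheather and Jones (1991), it estimates an integrated product of derivatives and inserts the result into a formula for the optimal bandwidth. The main theoretical result of RSW is the pair of expansions, their (3) and (4), for the conditional bias and variance of that estimate. Their pilot bandwidth for this estimate and their $n^{-2/7}$ relative rate are both deduced from it.

RSW write the estimate as a quadratic form in the responses and its variance as a fourfold sum of covariances. They then insert the equivalent kernel approximations of Ruppert and Wand (1994) and evaluate fourfold and fivefold integrals, without bounding the approximation errors. The closest later work known to us is that of Huang and Fan (1999), who obtained mean squared error rates and, under Gaussian noise, limit distributions for local polynomial estimates of weighted integrals of squared derivatives. We know of no other derivation for the RSW estimate with general derivative orders.

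This article gives a simpler route, in three steps.

1. Write the estimate in terms of the errors. Apart from a negligible diagonal, its variance is then the sum of two sums of squares.
2. Replace the empirical design distribution by the true one, *without yet passing to equivalent kernels*. One application of Bernstein's inequality controls this.
3. Observe that the resulting weights still reproduce polynomials exactly. The one delicate cancellation then follows from a single Taylor expansion.

The ingredients are familiar. Separating linear and quadratic parts is standard, and was done by Hall and Marron (1990) and Huang and Fan (1999). Polynomial reproduction and boundary kernels are textbook material (Fan and Gijbels 1996; Tsybakov 2009). Population moment matrices at a fixed bandwidth were used, for example, by Calonico, Cattaneo, and Farrell (2018). Our contribution is the way these are combined; no result on local polynomials is assumed.

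The variance formula cannot be proved as printed, because it is false. Section 3 gives a short counterexample, and the theorem we prove is the corrected expansion for the same estimator. A by-product is a boundary term that leaves the $n^{-2/7}$ rate intact but in general makes the limit random.

Section 2 fixes notation. Section 3 states the main theorem, and Section 4 its counterpart for variance estimation. Section 5 applies both to the bandwidth selector, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. LOCAL LEAST SQUARES ESTIMATORS

We observe
$$Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,n,$$
and make the following assumptions throughout.

- The $X_i$ are iid on $[a,b]$, with a density $f$ that is positive and continuous there. The variance function $v$ is continuous on $[a,b]$.
- The $\varepsilon_i$ are iid and independent of $\mathcal X=(X_1,\dots,X_n)$, with mean 0, variance 1, and finite fourth moment.
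- The kernel $K$ is a bounded symmetric density with compact support, scaled to lie in $[-1,1]$.

Fit a polynomial of degree $p$ by least squares with weights $K\{(X_i-x)/g\}$, and let $\hat m_k(x;g)$ be its $k$th derivative at $x$. Put $\boldsymbol\pi(u)=(1,u,\dots,u^p)^T$, and let $\mathbf e_j$ be the $j$th coordinate vector. The equivalent kernels are
$$K_{k,p}(u)=k!\,\mathbf e_{k+1}^T\mathbf N_p^{-1}\boldsymbol\pi(u)K(u),\qquad \mathbf N_p=\int\boldsymbol\pi\boldsymbol\pi^TK. \tag{1}$$
Symmetry of $K$ gives $K_{k,p}(-u)=(-1)^kK_{k,p}(u)$. We write $K_p=K_{0,p}$, $\mu_j(\phi)=\int u^j\phi(u)\,du$, and $R(\phi)=\int\phi^2$, and use $*$ for convolution.

## 3. ESTIMATION OF REGRESSION FUNCTIONALS

The functionals of interest and their estimates are
$$\theta_{rs}=\int_a^b m^{(r)}m^{(s)}f,\qquad \hat\theta_{rs}(g)=n^{-1}\sum_{i=1}^n\hat m_r(X_i;g)\,\hat m_s(X_i;g). \tag{2}$$
By symmetry we may take $s\le r$. Define
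$$\psi=(m^{(s)}f)^{(r)}+(m^{(r)}f)^{(s)},\qquad V=2R(K_{r,p}*K_{s,p})\int_a^b v^2+1_{\{s=0<r\}}R(\Lambda)\int_a^b m^2v.$$
The function $\Lambda$, needed only when $s=0<r$, is
$$\Lambda(t)=K_{r,p}(t)-\sum_{k=0}^p\frac1{k!}\int u^kK_{r,p}(u)K_{k,p}(u+t)\,du.$$

**Theorem 1.** *Let $0\le s\le r<p$, with $p-r$ and $p-s$ odd. Suppose that on $[a,b]$, $m$ has $\max(p+1,r+s)$ continuous derivatives and $f$ has $r$. Let $g\to0$ and $ng^{r+s+1}\to\infty$; if $r=s=0$, let $ng/\log n\to\infty$. Then $\hat\theta_{rs}(g)$ is well defined with probability tending to 1,*
$$\begin{aligned}E\{\hat\theta_{rs}(g)\mid\mathcal X\}-\theta_{rs}={}&\frac{\mu_{p+1}(K_{s,p})\theta_{r,p+1}\,g^{p-s+1}+\mu_{p+1}(K_{r,p})\theta_{s,p+1}\,g^{p-r+1}}{(p+1)!}\\&+n^{-1}g^{-r-s-1}\Big(\int K_{r,p}K_{s,p}\Big)\int_a^b v\\&+o_P(g^{p-r+1}+n^{-1}g^{-r-s-1})+O_P(n^{-1/2}),\end{aligned} \tag{3}$$
*and*
$$\begin{aligned}\operatorname{var}\{\hat\theta_{rs}(g)\mid\mathcal X\}={}&n^{-2}g^{-2r-2s-1}\{V+o_P(1)\}+n^{-1}\Big\{\int_a^b\psi^2v/f+o_P(1)\Big\}\\&+n^{-1}B(g)\{1+o_P(1)\}.\end{aligned} \tag{4}$$
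*The boundary term $B(g)\ge0$ is nonrandom. It is $O(g)$ if $r=0$, or if $m^{(s)},\dots,m^{(r+s-1)}$ vanish at $a$ and $b$. In general, for $r\ge1$,*
$$B(g)=g^{1-2r}\Big\{c_{rs}\sum_{x\in\{a,b\}}m^{(s)}(x)^2v(x)f(x)+o(1)\Big\}, \tag{5}$$
*where $c_{rs}>0$ is given by (A.11) and depends only on $K$, $p$, $r$, and $s$.*

Expansion (3) is that of RSW with its remainders made explicit. The $O_P(n^{-1/2})$ term is the sampling error of $n^{-1}\sum m^{(r)}(X_i)m^{(s)}(X_i)$.

In place of (4), RSW give
$$2n^{-2}g^{-2r-2s-1}R(K_{r,p}*K_{s,p})\int v(v+2m^2)+4n^{-1}\int\{(mf)^{(r+s)}\}^2v/f. \tag{6}$$
To see that this fails, take $r=s=2$, $p=3$, $g=n^{-1/7}$, $v=1$, and $f$ uniform, so that the first term of (6) dominates. Adding a constant to $m$ leaves $\hat\theta_{22}(g)$ unchanged, yet it can make the coefficient of that term arbitrarily large. The second term of (6) agrees with ours for uniform designs and for $r=s=0$, but not in general. The boundary term is absent from (6).

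The hypotheses also deserve comparison. RSW state fewer regularity conditions, but their formulas already involve $m^{(p+1)}$, $f^{(r+s)}$, and $1/f$. They begin with a compact support and then specialize to an interval, which we assume from the start. Our bandwidth conditions are theirs, except for the factor $\log n$ when $r=s=0$. Some condition of that kind is needed. If $ng/\log n\to0$, then with probability tending to 1 some window contains only its own center, and the matrix defining the fit is singular.

## 4. VARIANCE ESTIMATION

Suppose that $v\equiv\sigma^2$. Let $\mathbf S$ be the matrix taking $\mathbf Y=(Y_1,\dots,Y_n)^T$ to the fitted values $\hat m_0(X_i;\lambda)$, and put $\mathbf C=(\mathbf I-\mathbf S)^T(\mathbf I-\mathbf S)$. The RSW extension of the estimator of Hall and Marron (1990) is
$$\hat\sigma_p^2(\lambda)=\mathbf Y^T\mathbf C\mathbf Y/\nu,\qquad \nu=\operatorname{tr}\mathbf C.$$

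**Theorem 2.** *Let $v\equiv\sigma^2$, let $p$ be odd, and let $m$ have $p+1$ continuous derivatives on $[a,b]$. If $\lambda\to0$ and $n\lambda/\log n\to\infty$, then*
$$E\{\hat\sigma_p^2(\lambda)\mid\mathcal X\}-\sigma^2=\lambda^{2p+2}\Big[\Big\{\frac{\mu_{p+1}(K_p)}{(p+1)!}\Big\}^2\theta_{p+1,p+1}+o_P(1)\Big] \tag{7}$$
*and*
$$\begin{aligned}\operatorname{var}\{\hat\sigma_p^2(\lambda)\mid\mathcal X\}={}&n^{-1}\sigma^4\operatorname{var}(\varepsilon_1^2)+2n^{-2}\lambda^{-1}\sigma^4(b-a)R(K_p*K_p-2K_p)\\&+o_P(n^{-2}\lambda^{-1})+O_P(n^{-1}\lambda^{2p+2}).\end{aligned} \tag{8}$$

These are the expansions derived by RSW. The order $n^{-1}\lambda^{2p+2}$ of the last remainder is $\lambda^{1/2}$ times the geometric mean of $n^{-2}\lambda^{-1}$ and $\lambda^{4p+4}$. It therefore does not affect the first-order choice of $\lambda$.

## 5. THEORETICAL PERFORMANCE OF THE SELECTOR

For local linear regression with constant variance, the asymptotically optimal bandwidth and its plug-in estimate are
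$$h_{\rm AMISE}=\Big\{\frac{R(K)\sigma^2(b-a)}{\mu_2(K)^2\theta_{22}\,n}\Big\}^{1/5},\qquad \hat h=\Big\{\frac{R(K)\hat\sigma_1^2(\lambda)(b-a)}{\mu_2(K)^2\hat\theta_{22}(g)\,n}\Big\}^{1/5},$$
where $\hat\theta_{22}$ uses $p=3$. As in the rate calculation of RSW (sec. 7), we take the pilot bandwidths to be nonrandom and do not trim $\hat\theta_{22}$ at the boundary.

**Corollary.** *Let $v\equiv\sigma^2>0$ and $\theta_{22}>0$, and let $m$ and $f$ have four and two continuous derivatives on $[a,b]$. Take $g=Gn^{-1/7}$ with $G>0$ fixed, and $\lambda$ proportional to $n^{-2/9}$. Then*
$$n^{2/7}(\hat h/h_{\rm AMISE}-1)\to N(D,\tau^2) \tag{9}$$
*in distribution, both conditionally on $\mathcal X$ (in probability) and unconditionally, where*
$$D=-\frac1{5\theta_{22}}\Big\{\frac{\mu_4(K_{2,3})\theta_{24}G^2}{12}+\frac{\sigma^2(b-a)R(K_{2,3})}{G^5}\Big\},\qquad \tau^2=\frac{c_{22}\,\sigma^2}{25\,\theta_{22}^2G^3}\sum_{x\in\{a,b\}}m''(x)^2f(x).$$

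*Proof.* Theorem 2 gives $\hat\sigma_1^2(\lambda)-\sigma^2=O_P(n^{-1/2})$. By (3), the conditional mean of $n^{2/7}(\hat\theta_{22}-\theta_{22})$ tends in probability to $-5\theta_{22}D$. In the decomposition (A.5), the quadratic terms have conditional variance $O_P(n^{-5/7})$ and so are negligible after centering.

The rescaled linear term $n^{2/7}L$ is a weighted sum of the $\varepsilon_i$. Its largest weight is $O_P(n^{-3/7})$ by (A.6), and its conditional variance tends in probability to $25\theta_{22}^2\tau^2$ by (A.9), (A.10), and (5). Lindeberg's theorem, or Chebyshev's inequality if $\tau=0$, followed by the delta method gives (9). ∎

The relative rate $O_P(n^{-2/7})$ is thus confirmed. The limit is the constant $D$, as in equation (11) of RSW, exactly when $m''(a)=m''(b)=0$.

RSW center their statement at the exact minimizer $h_{\rm MISE}$ of the conditional mean integrated squared error, using the separate assertion $h_{\rm MISE}=h_{\rm AMISE}+O_P(n^{-3/5})$. We neither use nor prove that assertion. Wherever it holds, (9) holds with $h_{\rm MISE}$ as well.

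## 6. CONCLUSION

The bias and variance theory for the RSW functional estimate follows from two properties of the local polynomial weights: they are close to their population versions, and both versions reproduce polynomials. Postponing the passage to equivalent kernels keeps the second property exact. This shortens the calculation and reveals the boundary term. At the usual pilot bandwidth that term is in general of the same order as the squared bias, so it is relevant to the choice of the pilot constant $G$.

## APPENDIX: DERIVATION OF THE BIAS AND VARIANCE EXPANSIONS

### Preliminaries

Let $F$ and $F_n$ be the true and empirical distributions of the $X_i$, and put $\delta=\{\log n/(ng)\}^{1/2}$. Since $r+s$ is even, the bandwidth conditions give $\delta\to0$. Let $\mathcal I=[a+2g,b-2g]$ and $\mathcal E=[a,b]\setminus\mathcal I$, so that $F_n(\mathcal E)=O_P(g)$. Order symbols are uniform in all arguments.

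**Lemma.** *Let $\phi_n(x,y,z)$ be nonrandom, measurable, uniformly bounded, and zero for $|z-x|>2g$. Then*
$$\max_{i,j}\Big|g^{-1}\int\phi_n(X_i,X_j,z)\,d(F_n-F)(z)\Big|=O_P(\delta).$$

*Proof.* Given $X_i$ and $X_j$, $n$ times the integral equals $Z+O(1)$, where $Z$ is a sum of independent centered variables bounded by a constant $c$, and $\operatorname{var}Z=O(ng)$. Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, chap. 2) states that for such a sum
$$P(|Z|>t)\le2\exp\{-t^2/(2\operatorname{var}Z+2ct/3)\}.$$
For $t=Ang\delta$ with $A$ a large constant, this is eventually at most $2n^{-3}$. Sum over the $n^2$ pairs. ∎

In particular, $\max_iF_n[X_i-2g,X_i+2g]=O_P(g)$.

For $0\le k\le p$ and $x,y\in[a,b]$, define
$$\mathbf N(x)=g^{-1}\int(\boldsymbol\pi\boldsymbol\pi^TK)\Big(\frac{z-x}g\Big)\,dF(z),$$
$$w_k(x,y)=\frac{k!}{g^{k+1}}\,\mathbf e_{k+1}^T\mathbf N(x)^{-1}(\boldsymbol\pi K)\Big(\frac{y-x}g\Big),\qquad m_k(x)=\int w_k(x,y)m(y)\,dF(y).$$
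*A tilde means that $F$ is replaced by $F_n$ throughout a definition. Quantities with tildes are evaluated only at design points.* The normal equations give $\hat m_k(X_i;g)=n^{-1}\sum_j\tilde w_k(X_i,X_j)Y_j$.

The identity $\mathbf N^{-1}\mathbf N=\mathbf I$ is the reproduction property
$$\int w_k(x,y)(y-x)^j\,dF(y)=k!\,1_{\{j=k\}},\qquad 0\le j\le p. \tag{A.1}$$
Let $\rho_j(x,y)$ be $m(y)$ minus its Taylor polynomial of degree $j$ about $x$. Then (A.1) gives
$$m_k(x)-m^{(k)}(x)=\int w_k(x,y)\rho_j(x,y)\,dF(y),\qquad k\le j\le p. \tag{A.2}$$
Both identities also hold with tildes and $F_n$.

Now $\mathbf N(x)=\int(\boldsymbol\pi\boldsymbol\pi^TK)(u)f(x+gu)\,du$, with $f=0$ outside $[a,b]$. For small $g$, this dominates $\min_{[a,b]} f$ times one of the positive definite matrices $\int_0^1\boldsymbol\pi\boldsymbol\pi^TK$ and $\int_{-1}^0\boldsymbol\pi\boldsymbol\pi^TK$. Hence $\mathbf N^{-1}=O(1)$. The Lemma gives $\tilde{\mathbf N}-\mathbf N=O_P(\delta)$, so all the $\tilde{\mathbf N}(X_i)$ are invertible with probability tending to 1, and
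$$w_k=O(g^{-k-1}),\qquad \tilde w_k-w_k=O_P(\delta g^{-k-1}). \tag{A.3}$$
Both weights vanish for $|y-x|>g$. For $x\in[a+g,b-g]$ we have $\mathbf N(x)=f(x)\mathbf N_p+o(1)$, so that
$$w_k(x,x+gu)=g^{-k-1}\{K_{k,p}(u)/f(x)+o(1)\}. \tag{A.4}$$

We repeatedly use the following *substitution*. In an integral over a window of width $O(g)$, remove the tildes by (A.3), and then replace $F_n$ by $F$ by the Lemma. The error is $O_P(\delta g)$ times the bound on the integrand. For example, (A.2) with $j=k$ gives $m_k=m^{(k)}+O(g)$ and $\tilde m_k-m_k=O_P(g\delta)$.

### Derivation of (3) and (4)

*Decomposition.* Put $\eta_i=Y_i-m(X_i)$ and
$$\ell(y)=\int\{w_r(x,y)m_s(x)+w_s(x,y)m_r(x)\}\,dF(x),$$
$$q(y,z)=\tfrac12\int\{w_r(x,y)w_s(x,z)+w_s(x,y)w_r(x,z)\}\,dF(x).$$
Multiplying out (2) gives
$$\hat\theta_{rs}=\int\tilde m_r\tilde m_s\,dF_n+L+Q+\Delta, \tag{A.5}$$
where
$$L=\frac1n\sum_i\tilde\ell(X_i)\eta_i,\qquad Q=\frac1{n^2}\sum_{i\ne j}\tilde q(X_i,X_j)\eta_i\eta_j,\qquad \Delta=\frac1{n^2}\sum_i\tilde q(X_i,X_i)\eta_i^2.$$
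Both $q$ and $\tilde q$ vanish for $|y-z|>2g$. By (A.3) and substitution,
$$\ell=O(g^{-r}),\quad \tilde\ell-\ell=O_P(\delta g^{-r}),\quad q=O(g^{-r-s-1}),\quad \tilde q-q=O_P(\delta g^{-r-s-1}). \tag{A.6}$$
Let $T=K_{r,p}*K_{s,p}$. Since $r$ and $s$ have the same parity, (A.4) gives
$$q(y,y+gt)=g^{-r-s-1}\{(-1)^rT(t)/f(y)+o(1)\},\qquad y\in\mathcal I. \tag{A.7}$$

*The mean.* Take $j=p$ in the tilde version of (A.2), substitute, and use (A.4). For $X_i\in\mathcal I$ this gives
$$\tilde m_k(X_i)-m^{(k)}(X_i)=g^{p-k+1}\Big\{\frac{\mu_{p+1}(K_{k,p})}{(p+1)!}m^{(p+1)}(X_i)+o_P(1)\Big\}, \tag{A.8}$$
and for $X_i\in\mathcal E$ the left side is $O_P(g^{p-k+1})$. Multiply the resulting expressions for $\tilde m_r$ and $\tilde m_s$ and average over $i$. By the law of large numbers, the first term of (A.5) equals $\int m^{(r)}m^{(s)}dF_n=\theta_{rs}+O_P(n^{-1/2})$, plus the first term on the right of (3), plus $o_P(g^{p-r+1})$.

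The terms $L$ and $Q$ have conditional mean zero. By (A.6), (A.7), and the law of large numbers,
$$E(\Delta\mid\mathcal X)=n^{-1}g^{-r-s-1}\Big\{(-1)^rT(0)\int_a^b v+o_P(1)\Big\}.$$
Since $(-1)^rT(0)=\int K_{r,p}K_{s,p}$, this proves (3).

*The quadratic terms.* Put $\alpha=n^{-1}g^{-2r-2s-1}$. Given $\mathcal X$, $Q$ is uncorrelated with $L$ and $\Delta$. By (A.6),
$$n\operatorname{var}(\Delta\mid\mathcal X)=O_P\{\alpha/(ng)\}=o_P(\alpha).$$
The covariance of $\Delta$ with $L$ is then negligible in (4), by the Cauchy–Schwarz inequality. Restoring the terms $i=j$ in the variance of $Q$ also costs $O_P\{\alpha/(ng)\}$, so
$$n\operatorname{var}(Q\mid\mathcal X)=\frac2n\iint\tilde q(y,z)^2v(z)\,dF_n(z)\,v(y)\,dF_n(y)+o_P(\alpha).$$
By (A.6), the Lemma, and (A.7), the inner integral is $g^{-2r-2s-1}\{R(T)v(y)/f(y)+o_P(1)\}$ on $\mathcal I$ and $O_P(g^{-2r-2s-1})$ on $\mathcal E$. Hence
$$n\operatorname{var}(Q\mid\mathcal X)=\alpha\Big\{2R(T)\int_a^b v^2+o_P(1)\Big\}.$$

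*The linear term.* Write $\|\phi\|^2=\int\phi^2v\,dF$ and $\|\phi\|_n^2=\int\phi^2v\,dF_n$, so that $n\operatorname{var}(L\mid\mathcal X)=\|\tilde\ell\|_n^2$. The variable $\|\ell\|_n^2$ is an iid average with mean $\|\ell\|^2$ and variance $O(n^{-1}g^{-2r}\|\ell\|^2)=o(\alpha\|\ell\|^2)$. Thus
$$\|\ell\|_n^2=\|\ell\|^2+o_P(\alpha+\|\ell\|^2).$$

By (A.6), $\|\tilde\ell-\ell\|_n^2=O_P(\delta^2g^{-2r})$. If $r=0$, this is $o_P(1)$. If $s\ge1$, then $\delta^2g^{-2r}=\alpha g^{2s}\log n$ is $o(\alpha)$ when $g\le1/\log n$ and $o(1)$ otherwise. In both cases,
$$n\operatorname{var}(L\mid\mathcal X)=\|\ell\|^2+o_P(1+\alpha+\|\ell\|^2). \tag{A.9}$$
The case $s=0<r$ adds one term to (A.9) and is treated separately below.

Define $B(g)=\int_{\mathcal E}\ell^2vf$. Then (4) follows once we show that
$$f(y)\ell(y)=(-1)^r\psi(y)+o(1),\qquad y\in\mathcal I. \tag{A.10}$$

*The cancellation.* For $x\in[a+g,b-g]$ and $|u|\le1$, put
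$$\kappa_k(x,u)=g^{k+1}w_k(x,x+gu)f(x+gu)=k!\,\mathbf e_{k+1}^T\mathbf N(x)^{-1}\boldsymbol\pi(u)K(u)f(x+gu).$$
Its $x$-derivatives up to order $r$ are bounded and equicontinuous in $x$, uniformly in $u$ and $g$, because this is true of $f(x+gu)$ and hence of $\mathbf N(x)^{-1}$. By (A.1),
$$\int u^j\kappa_k(x,u)\,du=k!\,1_{\{j=k\}}\qquad\text{for every such }x\text{ and }0\le j\le p.$$

By (A.2), $m_s(x)-m^{(s)}(x)=g^{-s}\int\kappa_s(x,u)\rho_s(x,x+gu)\,du$. For $j\le r$, the $j$th $x$-derivative of $\rho_s(x,x+gu)$ is the corresponding Taylor remainder of $m^{(j)}$, and so is $o(g^s)$. Therefore $m_s-m^{(s)}$ and its first $r$ derivatives tend to zero uniformly on $[a+g,b-g]$.

Let $\Phi(x,u)=\kappa_r(x,u)m_s(x)f(x)$. For $y\in\mathcal I$, put $x=y-gu$ and expand $\Phi$ in its first argument:
$$\begin{aligned}f(y)\int w_r(x,y)m_s(x)\,dF(x)&=g^{-r}\int\Phi(y-gu,u)\,du\\&=\sum_{j=0}^r\frac{(-1)^jg^{j-r}}{j!}\,\frac{d^j}{dy^j}\int u^j\Phi(y,u)\,du+o(1).\end{aligned}$$
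The integrals with $j<r$ vanish identically in $y$, and the last equals $r!\,m_s(y)f(y)$. The right side is therefore $(-1)^r(m^{(s)}f)^{(r)}(y)+o(1)$. The same argument with $r$ and $s$ interchanged handles the other half of $\ell$. This proves (A.10).

### Evaluation of the Boundary Term

Suppose first that $m^{(s)},\dots,m^{(r+s-1)}$ vanish at $a$ and $b$, a condition that is empty when $r=0$. Within $4g$ of either endpoint, $m$ is a polynomial of degree less than $s$ plus $O(g^{r+s})$. By (A.1), $m_s=O(g^r)$ and $m_r=O(g^s)$ within $3g$ of the endpoint. Hence $\ell=O(1)$ on $\mathcal E$, and $B(g)=O(g)$.

For general $m$ and $r\ge1$, let $K^{[c]}$ be $K_{r,p}$ with $\mathbf N_p$ replaced by $\int_{-c}^\infty\boldsymbol\pi\boldsymbol\pi^TK$. This matrix is the uniform limit of $\mathbf N(a+gc)/f(a)$ for $0\le c\le3$. Thus, uniformly for $0\le t\le2$,
$$g^r\ell(a+gt)\to(1+1_{\{r=s\}})\,m^{(s)}(a)H(t),\qquad H(t)=\int_0^3K^{[c]}(t-c)\,dc.$$
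Reflection gives the corresponding limit at $b$, up to sign. This proves (5) with
$$c_{rs}=(1+1_{\{r=s\}})^2\int_0^2H^2. \tag{A.11}$$

To see that $c_{rs}>0$, write
$$\int_0^2t^{r-1}H(t)\,dt=\int_0^3\int_{-c}^{2-c}(c+u)^{r-1}K^{[c]}(u)\,du\,dc.$$
For $c\le1$ the inner integral vanishes by reproduction, and for $c>1$ we have $K^{[c]}=K_{r,p}$. Integrating first over $1<c<2-u$ leaves
$$r^{-1}\int\{2^r-(1+u)^r\}K_{r,p}(u)\,du=-(r-1)!\ne0.$$

### The Additional Term When $s=0<r$

This case is not needed for Theorem 2 or the Corollary. Here $\tilde\ell-\ell$ is of size $\alpha^{1/2}$, and we must show that it adds $\alpha R(\Lambda)\int m^2v$ to (A.9). We isolate its linear part, in the manner of Hoeffding (1948). Put
$$\omega(y,x,z)=m_0(x)w_r(x,z)\sum_{k=0}^p\frac{(z-x)^k}{k!}w_k(x,y),$$
$$\chi(y,z)=m_0(z)w_r(z,y)-\int\omega(y,x,z)\,dF(x).$$
These are $O(g^{-r-2})$ and $O(g^{-r-1})$, and they vanish unless all arguments are within $2g$ of $y$. By (A.4),
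$$\chi(y,y-gt)=g^{-r-1}\{m(y)\Lambda(t)/f(y)+o(1)\},\qquad y\in\mathcal I.$$

In the first half of $\tilde\ell$, insert $\tilde m_0=m_0+O_P(g\delta)$ and
$$\tilde{\mathbf N}^{-1}=\mathbf N^{-1}-\mathbf N^{-1}(\tilde{\mathbf N}-\mathbf N)\mathbf N^{-1}+O_P(\delta^2).$$
In the second half, substitution costs only $O_P(\delta)$. The result is
$$\tilde\ell-\ell=\alpha^{1/2}\xi-U+O_P(g^{1-r}\delta+g^{-r}\delta^2),$$
where
$$\xi(y)=\alpha^{-1/2}\int\chi(y,z)\,d(F_n-F)(z),\qquad U(y)=\iint\omega(y,x,z)\,d(F_n-F)(x)\,d(F_n-F)(z).$$
The squared remainder is $O_P(\alpha g^2\log n+\alpha\delta^2\log n)$. This is $o_P(1+\alpha)$, by the argument preceding (A.9) and because $ng^3\to\infty$.

Next, $U(X_1)=n^{-2}\sum_{j,k}\omega^\circ(X_1,X_j,X_k)$, where $\omega^\circ$ is $\omega$ centered in each of its last two arguments. Summands with $1,j,k$ distinct have second moment $O(g^{-2r-2})$, and two of them are orthogonal unless they have the same pair $\{j,k\}$. The other summands, apart from $j=k=1$, form three sums of variables that are independent given $X_1$, bounded by $O(g^{-r-2})$, and of mean absolute value $O(g^{-r-1})$. Hence
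$$EU(X_1)^2=O(n^{-2}g^{-2r-2})=o(\alpha),$$
and so $\|U\|_n^2=o_P(\alpha)$.

Finally, write $\xi_i=\xi(X_i)$ and condition on $X_1$ and $X_2$. Up to $O\{(ng)^{-1/2}\}$, the pair $(\xi_1,\xi_2)$ is a sum of $n-2$ iid centered vectors of size $O\{(ng)^{-1/2}\}$. This sum has three properties:

- Its variances are bounded, and the $i$th equals $R(\Lambda)m(X_i)^2/f(X_i)+o(1)$ when $X_i\in\mathcal I$.
- Its covariance is $O(g)$ unless $|X_1-X_2|\le4g$, an event of probability $O(g)$ given either point.
- Its fourth cumulants are $O\{1/(ng)\}$.

Thus the variables $v(X_i)\xi_i^2$ have bounded second moments and are asymptotically uncorrelated. Chebyshev's inequality gives $\|\xi\|_n^2\to_PR(\Lambda)\int m^2v$.

The first two properties, together with $2|\ell(X_1)\ell(X_2)|\{v(X_1)v(X_2)\}^{1/2}\le(\ell^2v)(X_1)+(\ell^2v)(X_2)$, also give $E(\int\ell\xi v\,dF_n)^2=o(\|\ell\|^2)$. Consequently
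$$\|\tilde\ell\|_n^2=\|\ell\|^2+\alpha R(\Lambda)\int_a^b m^2v+o_P(1+\alpha+\|\ell\|^2).$$
This completes the proof of Theorem 1. ∎

### Derivation of (7) and (8)

Use the preceding notation with $r=s=0$ and $g=\lambda$, and let $\mathbf M=\{m(X_1),\dots,m(X_n)\}^T$. Then
$$\nu\hat\sigma_p^2=\mathbf M^T\mathbf C\mathbf M+2\sum_i(\mathbf C\mathbf M)_i\eta_i+\sum_{i\ne j}C_{ij}\eta_i\eta_j+\sum_iC_{ii}\eta_i^2,$$
where
$$C_{ij}=1_{\{i=j\}}+n^{-1}\{\tilde q(X_i,X_j)-\tilde w_0(X_i,X_j)-\tilde w_0(X_j,X_i)\}.$$
By (A.3) and (A.6), both $C_{ii}$ and $\nu/n$ are $1+O_P\{1/(n\lambda)\}$. The conditional bias is $\nu^{-1}\sum_i\{\tilde m_0(X_i)-m(X_i)\}^2$, so (7) follows from (A.8).

The conditional variance has four contributions.

1. The diagonal sum contributes $\sigma^4\operatorname{var}(\varepsilon_1^2)$ times
$$\sum_i(C_{ii}/\nu)^2=n^{-1}+\sum_i(C_{ii}/\nu-n^{-1})^2=n^{-1}+O_P(n^{-3}\lambda^{-2}).$$
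2. The off-diagonal sum is uncorrelated with the others. It is treated exactly as $Q$ was, with $K_p*K_p-2K_p$ in place of $T$ by (A.4) and (A.7). It contributes $n^{-2}\lambda^{-1}\{2\sigma^4(b-a)R(K_p*K_p-2K_p)+o_P(1)\}$.
3. The absolute column sums of $\mathbf S$ are $O_P(1)$, so (A.8) gives $(\mathbf C\mathbf M)_i=O_P(\lambda^{p+1})$. The linear sum therefore contributes $O_P(n^{-1}\lambda^{2p+2})$.
4. Since $\mathbf S$ reproduces constants, $\sum_i(\mathbf C\mathbf M)_i=0$. The covariance of the linear and diagonal sums therefore contributes
$$4\nu^{-2}E(\eta_1^3)\sum_i(\mathbf C\mathbf M)_i(C_{ii}-1)=O_P(n^{-2}\lambda^p).$$

Adding these gives (8). ∎

## REFERENCES

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford: Oxford University Press.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018), "On the Effect of Bias Estimation on Coverage Accuracy in Nonparametric Inference," *Journal of the American Statistical Association*, 113, 767–779.

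Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman and Hall.

Hall, P., and Marron, J. S. (1990), "On Variance Estimation in Nonparametric Regression," *Biometrika*, 77, 415–419.

Hoeffding, W. (1948), "A Class of Statistics With Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

Huang, L.-S., and Fan, J. (1999), "Nonparametric Estimation of Quadratic Regression Functionals," *Bernoulli*, 5, 927–949.

Ruppert, D., Sheather, S. J., and Wand, M. P. (1995), "An Effective Bandwidth Selector for Local Least Squares Regression," *Journal of the American Statistical Association*, 90, 1257–1270.

Ruppert, D., and Wand, M. P. (1994), "Multivariate Locally Weighted Least Squares Regression," *The Annals of Statistics*, 22, 1346–1370.

Sheather, S. J., and Jones, M. C. (1991), "A Reliable Data-Based Bandwidth Selection Method for Kernel Density Estimation," *Journal of the Royal Statistical Society*, Ser. B, 53, 683–690.

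Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
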